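# Settling on One Policy: Almost Sure Convergence of Cooperative Learning on Multiple Timescales

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several agents ascend a shared nonconcave objective with learning rates of different orders, the general theory locates their iterates only up to invariant sets. The main guarantee of Jiang, Han, Peng, and Zhang (2025) for coordinating inventory and recommendation has this form. We prove that the projected stochastic gradient iterates converge almost surely to a single stationary point. The result covers any number of timescales, all step-size exponents in $(2/3,1]$, and every analytic objective. It requires neither concavity nor a unique or stable response of the faster agents. The gradient bias must decay at an explicit rate, whose exponent is sharp for each agent. The proof rests on a new non-oscillation theorem for constrained, time-dependent gradient flows with errors.

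## 1. Introduction

A firm that trains a separate policy for each department needs to know that training ends in one joint policy. Jiang et al. (2025) train a replenishment agent and a recommendation agent on a common profit objective, giving the former an asymptotically larger learning rate. Their main guarantee, Theorems 2 and 3 of that paper, describes the outcome through sets. The fast agent approaches an internally chain transitive set of its own dynamics. The slow agent follows a differential inclusion obtained by averaging its gradient over invariant measures of the fast dynamics.

This description allows the fast policy to wander forever, and it does not make the joint limit points stationary. Consider $\mathcal L(x,y)=xy$ on $[-1,1]^2$, with $x$ fast. At $y=0$, the whole interval is chain transitive for the fast dynamics, and $y=0$ is an equilibrium of the averaged inclusion. Yet only one point of this segment is stationary.

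We make three contributions. First, we prove that all agents converge almost surely and that their joint limit is stationary (Theorem 1). This covers every actor step-size schedule tested by Jiang et al. Second, we determine the exponent at which each agent's gradient bias must decay (Proposition 1). Third, we prove that a perturbed, time-dependent gradient flow cannot oscillate above the scale of its perturbation (Theorem 2).

Compared with Jiang et al., we additionally assume a tame objective and tame constraints, power-law steps with exponents above $2/3$, and a rate for the bias. Some additions are unavoidable. Gradient methods can fail to converge on $C^\infty$ objectives (Absil et al. 2005), and Section 3.2 shows that vanishing bias is insufficient.

Section 2 reviews related work, Section 3 sets up the model, Section 4 states the convergence results, and Section 5 concludes. All proofs are in the appendix.

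## 2. Literature Review

Three streams of research bear on our results.

**Multi-timescale stochastic approximation.** Borkar (1997) assumes that the fast dynamics has a unique globally stable equilibrium. Recent work on stability and rates retains this requirement or assumes contraction (Mahadevan et al. 2026, Singh et al. 2026). Without it, Yaji and Bhatnagar (2020) and Borkar (2024) obtain descriptions by differential inclusions, as do Jiang et al. We use the common objective to reduce these sets to one point.

**Convergence of stochastic gradient iterates.** On a single timescale, Łojasiewicz inequalities give convergence even when critical points are not isolated (Tadić 2015, Dereich and Kassing 2021). Our exponent $2/3$ also appears in the latter work. Those arguments need the mean direction to remain aligned with the gradient, which fails when the ratio of learning rates vanishes.

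**Non-oscillation of gradient trajectories.** Kurdyka et al. (2000) proved Thom's gradient conjecture, and Do et al. (2026a) extended it to definable potentials. Ding (2026) and Do et al. (2026b) proved the stronger non-oscillation conjecture. Their theorems concern exact, autonomous flows and do not apply to noisy iterates.

Our geometric argument owes much to Ding. We adapt that paper's choice of a graph of least dimension, its derivative bounds, its ball and sphere coordinates, and its separation of objective values by one-way levels. Reparametrizing the objective along points of least slope goes back to Kurdyka (1998), and Do et al. (2026a) reparametrize it on spheres. The new elements are the treatment of time dependence, constraints and errors, and the passage from stochastic iterates to such flows. We also replace Ding's extension of levels from spheres into balls by a counting argument on one sphere. We prove the adapted steps in full.

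## 3. Theoretical Model and Insights

### 3.1. Cooperative Learning on Multiple Timescales

Agent $k\in\{1,\dots,K\}$ controls a parameter $\theta_k\in\Theta_k$. The agents maximize $\mathcal L$ over $\Theta=\prod_k\Theta_k\subset\mathbb R^d$ by

$$
\theta_k[n+1]=\Pi_{\Theta_k}\Big(\theta_k[n]+\varepsilon_k[n]\big(\nabla_k\mathcal L(\theta[n])+\mathcal M_k[n]\big)\Big),\qquad n\ge1, \tag{1}
$$

where $\theta[1]\in\Theta$, $\Pi$ is Euclidean projection, and $\mathcal M_k[n]$ is the estimation error. The iterates are adapted to a filtration $(\mathcal F_n)$. The *bias* is $B_k[n]=\mathbb E[\mathcal M_k[n]\mid\mathcal F_n]$. A point $\theta^*\in\Theta$ is *stationary* if $\langle\nabla\mathcal L(\theta^*),\theta-\theta^*\rangle\le0$ for all $\theta\in\Theta$.

**Assumption 1.** The steps are positive and deterministic, with $\varepsilon_k[n]=c_kn^{-p_k}(1+O(1/n))$, $c_k>0$, and $2/3<p_1\le\dots\le p_K\le1$.

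Fix a polynomially bounded o-minimal structure containing the functions $t^{p_k}$, and call its sets and functions *definable*. Polynomial boundedness means that each definable function of one variable is $O(t^N)$ at infinity for some $N$. The reader may take the structure generated by restricted analytic functions and real powers (Miller 1994). For $A\subset\mathbb R\times\mathbb R^d$, write $A_t=\{y:(t,y)\in A\}$.

**Assumption 2.** Each $\Theta_k$ is compact, convex and definable. The objective is definable and $C^1$ near $\Theta$, and its gradient is Lipschitz on $\Theta$.

This holds whenever $\mathcal L$ is analytic near $\Theta$ and the $\Theta_k$ are, for example, boxes, balls or polytopes.

**Assumption 3.** There are constants $C$ and $\eta\in(0,3p_1-2)$ such that, almost surely and for each $k$,

$$
\sup_n\mathbb E\big[|\mathcal M_k[n]|^2\mid\mathcal F_n\big]\le C,\qquad \sum_n n^{1-p_1-p_k+\eta}\,|B_k[n]|^2<\infty .
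$$

The second condition holds for small $\eta$ if $B_k[n]=O(n^{-\beta_k})$, almost surely or in $L^2$, with

$$
\beta_k>\beta_k^*:=1-\frac{p_1+p_k}{2}.
$$

### 3.2. Cross-Timescale Amplification of Bias

Theorem 2 of Jiang et al. also asserts that the slow parameter converges when the bias merely tends to zero. This does not follow from the assumptions stated there. Take $\mathcal L=0$, $\varepsilon_2[n]=n^{-p_2}$ with $p_2<1$, and $\mathcal M_2[n]=n^{p_2-1}\cos\log n$. On a large interval $\Theta_2$, we get $\theta_2[n]=\sin\log n+\text{const}+o(1)$.

The threshold $\beta_k^*$ is the correct one.

**Proposition 1 (Sharpness of the Bias Exponent).** *For any exponents in Assumption 1 and any $k$, there is a deterministic instance of (1) satisfying Assumptions 1 and 2 in which $B_k[n]=O(n^{-\beta_k^*})$, all other errors vanish, and $\theta[n]$ does not converge.*

If $p_k>p_1$, this bias has finite total size: $\sum_n\varepsilon_k[n]|B_k[n]|<\infty$. In the example, the biased agent converges while the fastest agent, whose gradients are exact, oscillates forever. For $(p_1,p_2)=(0.7,0.9)$, the objective is simply $xy^3$. The accuracy required of a slow department thus depends on the learning rate of the fastest one.

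## 4. Convergence of Multi-Timescale Learning

### 4.1. Convergence to a Single Stationary Policy

**Theorem 1 (Joint Convergence of All Agents).** *Under Assumptions 1–3, the following hold on one event of probability one.*

*(i) The sequence $\theta[n]$ converges to a stationary point of $\mathcal L$ on $\Theta$.*

*(ii) For every definable $A\subset\mathbb R\times\mathbb R^d$ such that $\theta[n]\in A_n$ infinitely often, and every $\gamma<\eta/2$,*

$$
\operatorname{dist}(\theta[n],A_n)=o(n^{-\gamma}).
$$

Part (ii) says that the iterates eventually stay polynomially close to any definable region that they keep revisiting, even a moving region. With unbiased gradients, every $\gamma<3p_1/2-1$ is allowed.

### 4.2. Gradient Flows with Time Dependence and Errors

To see why the usual argument fails, let $r\to0$ be the ratio of two learning rates and let $(g_1,g_2)$ be the gradient. The mean direction is $(g_1,rg_2)$. When $|g_1|=\sqrt r\,|g_2|$, the cosine of its angle with the gradient is about $2\sqrt r$. Rescaling the blocks restores a Euclidean gradient flow, but makes the objective time dependent and the domain unbounded. The next theorem handles such flows.

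Let $\mathcal C\subset\mathbb R\times\mathbb R^d$ be definable, and let $F$ be definable and $C^1$ near $\mathcal C$. A *gradient field* for $F$ on $\mathcal C$ is a definable set $\Lambda$ of quadruples $(t,u,\tau,\xi)$, with $(t,u)\in\mathcal C$, that obeys the chain rule

$$
F'=\tau\,t'+\langle\xi,u'\rangle . \tag{2}
$$

Here (2) is required for every curve in $\mathcal C$ that passes through $(t,u)$ at an interior parameter value and is differentiable there. The definition allows $\xi$ to include the normal force of a moving constraint.

**Theorem 2 (Non-Oscillation under Perturbation).** *Let $u:[1,\infty)\to\mathbb R^d$ be locally Lipschitz with $(t,u(t))\in\mathcal C$. Suppose that, for almost every $t$,*

$$
\dot u=\xi+e,\qquad (t,u,\tau,\xi)\in\Lambda,
$$

*where $\int_1^\infty t^{1+\kappa}|e|^2\,dt<\infty$ for some $\kappa>0$. If $A$ is definable and $u(t)\in A_t$ for arbitrarily large $t$, then $\operatorname{dist}(u(t),A_t)\to0$.*

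### 4.3. Implications for Coordinated RL

Jiang et al. analyze a recursion with one update per sample. The two agents move in random order, and the second agent's estimator uses the first agent's new parameter.

**Corollary 1.** *Consider that recursion under Assumptions 1 and 2. Suppose, as Jiang et al. do, that each estimator is uniformly Lipschitz in the other agent's updated parameter. If the estimators evaluated at $\theta[n]$ satisfy Assumption 3, then both conclusions of Theorem 1 hold.*

The invariant set in their Theorem 2 can therefore be taken to be one point. The full sequence of occupation measures converges to its Dirac mass, even if the fast dynamics has many invariant measures. The limiting trajectories in their Theorem 3 are constant, and both agents satisfy the first-order condition at the same policy. For their exponents $(0.75,0.99)$, the bias thresholds are $0.25$ and $0.13$.

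Assumption 2 covers networks with analytic activations and softmax outputs in a finite Markov decision process. The return is then a polynomial in the action probabilities for a finite horizon, and a rational function without poles for a discount factor below one.

## 5. Conclusions

For analytic objectives, and more generally under Assumption 2, separating the agents' learning rates is compatible with convergence to one stationary joint policy. The required accuracy of each agent's gradients is determined by its own step-size exponent and that of the fastest agent.

We have not treated $p_1\le2/3$ or nonsmooth objectives, and we do not claim that the limit is a local maximum. The bias condition must also be verified separately for any particular critic.

---

# Appendix

The letters $c,C$ denote positive constants that may change from line to line.

## EC.1. Supplementary Materials for Section 3

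*Proof of Proposition 1.* Take scalar parameters and $\varepsilon_j[n]=n^{-p_j}$. Choose intervals $\Theta_j$ large enough to contain the bounded sequences below. If $g\ne0$ is $C^1$ and periodic with mean zero, then

$$
\sum_{j<n}\frac{g(\log j)}{j}=\int_0^{\log n}g+\text{const}+o(1),
$$

so these sums are bounded and do not converge.

If $p_k=p_1$, take $\mathcal L=0$ and $B_k[n]=n^{p_1-1}\cos\log n$.

Otherwise, put $a=(p_k-p_1)/2$ and $m=(1-p_1)/a\ge2$. Write $x=\theta_1$ and $y=\theta_k$, and take $\mathcal L=xy|y|^{m-1}$. This function is definable with real powers and has a locally Lipschitz gradient. Prescribe $y[n]=n^{-a}\cos\log n$. The exact update of the fastest agent is

$$
x[n+1]-x[n]=n^{-1}\cos(\log n)\,|\cos\log n|^{m-1},
$$

so $x[n]$ is bounded and does not converge. The prescribed $y[n]$ solves (1) with

$$
B_k[n]=n^{p_k}\big(y[n+1]-y[n]\big)-m\,x[n]\,|y[n]|^{m-1}.
$$

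Both terms are $O(n^{-\beta_k^*})$, because $1+a-p_k=a(m-1)=\beta_k^*$. ∎

## EC.2. Supplementary Materials for Section 4

### EC.2.1. Convergence Analysis of the Stochastic Recursion

We first deduce Theorem 1 from Theorem 2, which is proved independently in Sections EC.2.2–EC.2.4.

*Proof of Theorem 1.* **We first construct a path that tracks the iterates.** Put $a_k(t)=c_kt^{-p_k}$ and $g_k[n]=\nabla_k\mathcal L(\theta[n])+B_k[n]$. By Assumption 3, $g_k[n]$ is uniformly bounded. Set $x(1)=\theta[1]$. For $t\in[n,n+1]$, solve

$$
\dot x_k=a_k(t)\Big(g_k[n]+\frac{\theta_k[n]-x_k}{c_k}-z_k\Big),\qquad z_k\in N_{\Theta_k}(x_k), \tag{EC.1}
$$

where $N$ denotes the normal cone.

After a time change, this is the subgradient flow of a convex quadratic plus the indicator of $\Theta_k$. It has a unique Lipschitz solution, depending continuously on the data (Brézis 1973, Chapter III). Thus the path up to time $n+1$ is $\mathcal F_n$-measurable. Since $z_k\perp\dot x_k$ almost everywhere, $|z_k|\le C$ and $|\dot x_k|\le Ca_k$.

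Let $D_k[n]=\theta_k[n]-x_k(n)$, and drop the index $k$ temporarily. Nonexpansiveness of the projection and integration of (EC.1) give

$$
|D[n+1]|\le\Big|(1-n^{-p})D[n]+\varepsilon[n]\big(\mathcal M[n]-B[n]\big)+\int_n^{n+1}az\,dt+O(n^{-2p})\Big|.
$$

The second term is conditionally centered, and the others are $\mathcal F_n$-measurable. Moreover,

$$
\langle D[n],z(t)\rangle\le\langle\theta[n]-x(t),z(t)\rangle+Cn^{-p}\le Cn^{-p}.
$$

Consequently,

$$
\mathbb E\big[|D[n+1]|^2\mid\mathcal F_n\big]\le(1-2n^{-p})|D[n]|^2+Cn^{-2p}.
$$

Since $(n+1)^{-p}\ge n^{-p}-n^{-2p}$, induction yields $\mathbb E|D[n]|^2=O(n^{-p})$.

The nonnegative sequence $n^\eta|D[n]|^2$ has conditional drift at most $Cn^{\eta-2p}$, which is summable. It therefore converges almost surely (Robbins and Siegmund 1971). Its expectation tends to zero, so

$$
|\theta[n]-x(n)|=o(n^{-\eta/2})\quad\text{almost surely.} \tag{EC.2}
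$$

Rewrite (EC.1) as $\dot x_k=a_k(\nabla_k\mathcal L(x)-z_k+E_k)$. Then $|E_k|\le|B_k[n]|+C|\theta[n]-x(t)|$, and the last term has second moment $O(t^{-p_1})$. Assumption 3 and $1-3p_1+\eta<-1$ imply

$$
\int_1^\infty t^{1-p_1+\eta}\,a_k|E_k|^2\,dt<\infty\quad\text{almost surely.} \tag{EC.3}
$$

Fix a sample path satisfying (EC.2) and (EC.3).

**Next, we rescale the blocks.** It suffices to treat rational $\gamma\in(0,\eta/2)$. Set

$$
w=t^{2\gamma-p_1},\qquad u_k=\sqrt{w/a_k}\;x_k,\qquad \alpha_k=\gamma+\frac{p_k-p_1}{2}.
$$

Regard $x$ as a function of $(t,u)$, and define

$$
F(t,u)=w\,\mathcal L(x)+\sum_k\frac{\alpha_k}{2t}|u_k|^2\quad\text{on }\mathcal C=\{t>0,\ x\in\Theta\}.
$$

The pairs $(\tau,\xi)=\nabla F-w\,(D_{(t,u)}x)^\top z$, with $z\in N_\Theta(x)$, form a gradient field. Indeed, a normal vector is orthogonal to the two-sided derivative of any curve in $\Theta$.

Direct differentiation gives $\dot u=\xi+e$ with $e_k=\sqrt{wa_k}\,E_k$. By (EC.3), Theorem 2 applies with $\kappa=\eta-2\gamma$.

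Suppose that $\theta[n]\in A_n$ infinitely often, and fix $c>0$. By (EC.2), the path $x$ visits the definable set $\{\operatorname{dist}(x,A_t)\le ct^{-\gamma}\}$ at arbitrarily large times. The linear map $u\mapsto x$ has norm $O(t^{-\gamma})$, so Theorem 2 gives

$$
\operatorname{dist}(x(t),A_t)\le(c+o(1))t^{-\gamma}.
$$

Since $c$ is arbitrary, (EC.2) proves (ii). Applying (ii) to arbitrarily small balls about a cluster point shows that $\theta[n]$ converges to some $\theta^*$. Hence $x(t)\to\theta^*$ as well.

**Finally, we identify the limit.** For $y\in\Theta_k$,

$$
\frac{d}{dt}\frac{|y-x_k|^2}{2}\le-a_k\langle\nabla_k\mathcal L(x),y-x_k\rangle+Ca_k|E_k|.
$$

The last term is integrable by (EC.3) and Cauchy–Schwarz, whereas $\int a_k=\infty$. Thus $\langle\nabla_k\mathcal L(\theta^*),y-\theta_k^*\rangle$ cannot be positive. ∎

*Proof of Corollary 1.* The target update direction of agent $k$ in Jiang et al. is the expected advantage times its score function. Their joint policy is a product, so the policy gradient theorem identifies this direction with $\nabla_k\mathcal L$.

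The first mover's displacement has conditional second moment $O(n^{-2p_1})$. By the Lipschitz assumption, so does the extra error of the second mover. This preserves the moment bound and adds a bias of order $n^{-p_1}$, which satisfies Assumption 3. ∎

### EC.2.2. Definable Germs

We use definable choice, smooth cell decomposition, the monotonicity theorem with parameters, and the inequality $\dim(\overline X\setminus X)<\dim X$ (van den Dries and Miller 1996, Section 4).

Write $q=(t,b)\in\mathbb R^{1+m}$, where $m\ge0$. A *type* $\mathfrak p$ is an ultrafilter of definable subsets of $\mathbb R^{1+m}$ that contains every set $\{t>T\}$ and no set with empty interior. A *germ* is a definable function on a member of $\mathfrak p$.

Any finite family of germs is $C^3$, with constant signs and constant order, on some open member. Each germ has a limit in $[-\infty,\infty]$ along $\mathfrak p$. For germs, "bounded," $O$ and $o$ refer to $\mathfrak p$. The letter $U$ denotes a member, which we shrink finitely many times without comment.

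A *gauge* is an expression $\mathcal G(q')=\sum_j|Df_j(q)[q']|$ formed from finitely many bounded germs $f_j$. The next two lemmas adapt Lemmas 2.2 and 4.2 of Ding (2026).

**Lemma EC.1.** *For each germ $g$, there are $U$ and $C$ such that $\ell\,|\partial_bg(t,b)|\le C|g(t,b)|$ whenever $U_t$ contains the open ball of radius $\ell$ about $b$.*

*Proof.* Assume that $g$ is not the zero germ. Choose $U$ on which $g$, each $\partial_jg/g$, and each $\partial_j(\partial_jg/g)$ have constant signs. In one of the two directions along the $j$th axis, $|\partial_jg/g|$ is nondecreasing. Moving a distance $\ell/2$ that way changes $\log|g|$ by at least $\ell|\partial_jg/g|/2$ in absolute value.

If these quantities were unbounded, definable choice would give, as a definable function of $T$, a ratio of two values of $g$ exceeding $e^T$. This contradicts polynomial boundedness. ∎

**Lemma EC.2.** *Let $(\mathcal X_q)$ be a definable family of sets. Call a definable choice $x(q)\in\mathcal X_q$ a section.*

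*(a) Let $f_1,f_2\ge0$ be definable functions of $(q,x)$. If $f_1=O(f_2)$ on every section over a member of $\mathfrak p$, then $f_1\le Cf_2$ for all $x\in\mathcal X_q$ and all $q$ in some $U$.*

*(b) Let $w(q,x)$ be a bounded definable vector and $\omega(q,x)$ a definable linear form. Suppose that, with a fixed $C$, every section over an open set satisfies*

$$
|\omega(q,x(q))[q']|\le C\,\big|D\big(w(q,x(q))\big)[q']\big|\quad\text{for all }q',
$$

*outside a set with empty interior. Then one gauge dominates all the forms $|\omega(q,x)|$ on some $U$.*

*Proof.* (a) Otherwise, the infimum of $f_2/f_1$ over $\{x:f_1>0\}$ tends to zero. A section within $1/t$ of this infimum violates the hypothesis.

(b) Suppose that $\sup_x|\omega(q,x)|=\infty$ on a box. Choose sections $x_T$, definably in $T$, with $|\omega|\ge T$. The functions $w(q,x_T(q))$ have uniformly bounded variation on coordinate lines, by the monotonicity theorem. The integrals of the norms of their derivatives over the box are therefore bounded in $T$, a contradiction.

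Thus, on some $U$, the forms are bounded for each $q$ and span a space of constant dimension $j$. Choose $j$ sections whose forms span at least half the supremal $j$-dimensional volume. By Cramer's rule, every form is a combination of these with coefficients at most $2$ in absolute value. Multiples of the coordinates of $w$ on these sections supply the gauge. ∎

### EC.2.3. Level Crossing in Moving Coordinates

Assume the hypotheses of Theorem 2. Decrease $\kappa$ to a positive rational and put $\mu_0=t^{-1-\kappa}$, so that $\int|e|^2/\mu_0<\infty$.

A *chart* consists of a type, a number $R$, and a germ $\zeta=(P,h)$ with values in $\mathbb R^d\times[1,\infty)$, representing a center and a radius. We require that $S=\partial_b\zeta$ be bounded, that $\Gamma=S^\top S\succeq I$, and that

$$
h|\partial_bg|=O(|g|)\quad\text{for every germ }g. \tag{EC.4}
$$

Subtracting the limit shows that $h|\partial_bf|=o(1)$ for every bounded germ $f$.

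For $W\in\mathbb R^d$, let $\nu=(W,(|W|^2-1)/2)$. A *state* over $q$ is a triple $(W,\tau,\xi)$ such that

$$
|W|\le R,\qquad S^\top\nu=0,\qquad (t,P+hW,\tau,\xi)\in\Lambda .
$$

Its *value* is

$$
G=F(t,P+hW)-h\langle\partial_t\zeta,\nu\rangle .
$$

A *passage in $U$* is a time interval $[t_1,t_2]$ with a Lipschitz curve $q(t)=(t,b(t))\in U$ for which $W=(u-P)/h$ satisfies $|W|\le R$ and $S^\top\nu=0$.

For a germ $\phi$, define a reference velocity, the derivative along it, and the deviation of a passage from it:

$$
X_\phi=\Gamma^{-1}(\nabla_b\phi-S^\top\partial_t\zeta),\qquad
\delta_\phi g=Dg[1,X_\phi],\qquad
\mathcal E_\phi=|\dot W|+\frac{|\dot b-X_\phi|}{h}.
$$

**Proposition EC.1.** *For every chart and every $\epsilon>0$, there are a member $U$ and finite sets $\Phi,\mathcal S$ of definable $C^1$ functions on $U$ such that each passage in $U$ satisfies at least one of the following.*

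*(a) For some level $s\in\mathcal S$, we have $G<s$ at $t_1$ and $G>s$ at $t_2$.*

*(b) For some $\phi\in\Phi$, we have $\int_{t_1}^{t_2}\mathcal E_\phi\,dt\le\epsilon$.*

*Proof.* **Step 1: We derive the equations of motion.** Let $Q=[\,I\ \ W\,]$, so that $D_W\nu=Q^\top$. For $y,\hat y\in\mathbb R^{d+1}$ with last coordinates $y_0,\hat y_0$, expansion gives

$$
\langle Qy,Q\hat y\rangle=\langle y,\hat y\rangle+y_0\langle\hat y,\nu\rangle+\hat y_0\langle y,\nu\rangle .
$$

At a state, the matrix $H=QS$ therefore satisfies

$$
H^\top H=\Gamma,\qquad H^\top Q\,\partial_t\zeta=S^\top\partial_t\zeta+\langle\partial_t\zeta,\nu\rangle\nabla_bh. \tag{EC.5}
$$

Define $Y$ and $v$ by the unique decomposition

$$
\xi=Q\,\partial_t\zeta+HY+hv,\qquad H^\top v=0 .
$$

Along a curve satisfying $S^\top\nu=0$, we have $(P+hW)'=Q\zeta'+hW'$ and $H^\top W'=-S'^\top\nu$. On a passage, it follows that $H(\dot b-Y)+h(\dot W-v)=e$. Multiplying by $H^\top$ and using $h\ge1$ gives

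$$
\frac{|\dot b-Y|}{h}+|\dot W-v|\le C(|\dot S|+|e|). \tag{EC.6}
$$

The same identities and (2) give the chain rule

$$
G'=\Omega[q']+h^2\langle v,W'\rangle, \tag{EC.7}
$$

where the linear form

$$
\Omega[q']=\tau t'+\langle\xi,Q\zeta'\rangle-h\langle S'Y,\nu\rangle-h'\langle\partial_t\zeta,\nu\rangle-h\langle(\partial_t\zeta)',\nu\rangle
$$

depends only on $q$ and the state. By (EC.5) and the symmetry of second derivatives, its restriction to $t'=0$ is represented by the vector

$$
S^\top\partial_t\zeta+\Gamma Y-h\,(DS[1,Y])^\top\nu .
$$

On any section of states, we thus have

$$
\Gamma(Y-X_\phi)=\nabla_b(G-\phi)-h^2(\partial_bW)^\top v+h\big(\delta_\phi S+\partial_bS[Y-X_\phi]\big)^\top\nu .
$$

Apply (EC.4) to $G-\phi$ and $W$, and absorb the last summand using $h|\partial_bS|=o(1)$. This gives

$$
\frac{|Y-X_\phi|}{h}\le C\Big(\frac{|G-\phi|}{h^2}+|v|+|\delta_\phi S|\Big).
$$

By Lemma EC.2(a), the bound is uniform over states. Combine it with (EC.6), and absorb once more using $\dot S=\delta_\phi S+\partial_bS[\dot b-X_\phi]$. On passages, for every bounded germ $f$, we obtain

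$$
\mathcal E_\phi\le C\Big(\frac{|G-\phi|}{h^2}+|v|+|\delta_\phi S|+|e|\Big),\qquad
|\dot f-\delta_\phi f|\le o(1)\,\mathcal E_\phi . \tag{EC.8}
$$

Now let $\psi(q,s)$ be bounded, definable and $C^1$ on an open set. Suppose that $\lambda=h^2\partial_s\psi(q,G)$ satisfies $\lambda(|v|+\mu_0)\ge c$ at all states in its domain. By (EC.7), Lemma EC.2(b) applies with

$$
w=(\psi,W),\qquad \omega=\frac{\partial_q\psi+\partial_s\psi\,\Omega}{1+\lambda|v|}.
$$

It gives $|\frac{d}{dt}\psi-\lambda\langle v,\dot W\rangle|\le(1+\lambda|v|)\mathcal G(\dot q)$ for some gauge $\mathcal G$. Include the entries of $S$ in $\mathcal G$. Then (EC.6) and Young's inequality yield

$$
\frac{d}{dt}\psi(q,G)\ge\lambda\Big(\tfrac12|v|^2-C\big(\mu_0+\mathcal G(\dot q)+|e|\big)^2\Big). \tag{EC.9}
$$

**Step 2: We reparametrize the value.** For each $q$ and each attained value $s$, choose definably a state whose $|v|$ is within $\mu_0$ of the infimum on that level. Denote its first component by $W(q,s)$. Put

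$$
\psi^0(q,s)=\sum_j\int_{-\infty}^s|\partial_sW_j(q,\hat s)|\,d\hat s,
$$

taking the integrand to be zero where undefined. This is a uniformly finite sum of increments of monotone functions, so it is definable and bounded.

Choose germs $\phi_1<\dots<\phi_N$, with $N\ge1$, cutting the $s$-axis into intervals with the following properties:

- Either every value in the interval is attained and $W$ is $C^1$ there, or no value is attained.
- The function $\psi^0$ is jointly $C^1$, and $\partial_s\psi^0$ is monotone in $s$.

Let $\Phi=\{\phi_1,\dots,\phi_N\}$. At fixed $q$, (EC.7) gives $1=h^2\langle v,\partial_sW\rangle$ at the chosen states. Hence every state with $G\notin\Phi$ satisfies

$$
h^2\partial_s\psi^0(q,G)\,(|v|+\mu_0)\ge1 .
$$

Between $G$ and one end of its interval, $\partial_s\psi^0$ is at least its value at $G$. Since $\psi^0$ is bounded,

$$
\min_i|G-\phi_i|\le Ch^2(|v|+\mu_0). \tag{EC.10}
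$$

For a positive germ $\mu$, define the slope truncation

$$
T_\mu\psi(q,s)=\int_{-\infty}^s\min\Big\{\partial_s\psi(q,\hat s),\frac1{h^2\mu}\Big\}\,d\hat s .
$$

With $\sigma(y)=y/\sqrt{1+y^2}$, set

$$
\psi^1=T_{\mu_0}\Big(\psi^0+2\sum_i\sigma\Big(\frac{s-\phi_i}{h^2\mu_0}\Big)\Big).
$$

On each of finitely many intervals, $T_\mu\psi$ equals either $\psi$ or $s/(h^2\mu)$, plus a germ. It is therefore definable. Where $\psi$ is $C^1$, adjacent formulas have equal values and equal $s$-derivatives on their common boundary graph, so they join in a $C^1$ manner. Near each $\phi_i$, the function $\psi^1$ is given by the affine formula.

Thus $\psi^1$ is bounded and $C^1$ on $U\times\mathbb R$, with positive $s$-derivative. Its slope $\lambda=h^2\partial_s\psi^1$ satisfies

$$
\lambda(|v|+\mu_0)\ge1\quad\text{at every state.} \tag{EC.11}
$$

**Step 3: We confine the passage to one cluster of values.** Let $J_\phi$ consist of the germs $\mu$ such that $|\mu|\le\delta_\phi f$ for some bounded germ $f$. This is a real vector space, closed under domination. It contains $\mu_0$ and every $\delta_\phi f$ with $f$ bounded.

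By (EC.4), $\delta_{\hat\phi}f-\delta_\phi f=o(|\hat\phi-\phi|/h^2)$ for bounded $f$. Therefore

$$
(\hat\phi-\phi)/h^2\in J_\phi\quad\Longrightarrow\quad J_{\hat\phi}\subset J_\phi . \tag{EC.12}
$$

Call the gap $\Delta_i=\phi_{i+1}-\phi_i$ *wide* if $\Delta_i/h^2\notin J_{\phi_i}$. The wide gaps divide $\Phi$ into clusters.

For a wide gap, put $Z=(G-\phi_i)/\Delta_i$ and consider states with $1/4<Z<3/4$. Every element of $J_{\phi_i}$ is $o(\Delta_i/h^2)$. Thus (EC.10) gives $\Delta_i/h^2\le C|v|$, and these elements are $o(|v|)$. By (EC.8), each fixed gauge satisfies $\mathcal G(\dot q)\le o(1)(|v|+|e|)$. Applying (EC.9) to $Z$ gives

$$
\dot Z\ge-C|e|^2/\mu_0\qquad\text{while }1/4<Z<3/4 .
$$

Let $\bar Z$ be $Z$ clipped to $[1/4,3/4]$. Restrict $U$ to times so late that $\bar Z$ decreases by at most $1/20$ over any passage. Add the levels $\phi_i+j\Delta_i/20$, for $5\le j\le15$, to $\mathcal S$.

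If (a) fails, then $\bar Z(t_2)\le\bar Z(t_1)+1/20$. Hence $|\bar Z-\bar Z(t_1)|\le1/10$ throughout the passage.

The midpoints of the wide gaps assign $G(t_1)$ to a cluster. Throughout the passage, the distance from $G$ to that cluster is at most three times its distance to $\Phi$. Let $\phi$ be the cluster's first element. By (EC.12), the cluster's diameter divided by $h^2$ lies in $J_\phi$. Equations (EC.8) and (EC.10) now give, for each fixed gauge,

$$
\mathcal E_\phi\le C(|v|+\mu_1+|e|),\qquad
\mathcal G(\dot q)\le\mu_{\mathcal G}+o(1)(|v|+|e|), \tag{EC.13}
$$

where $\mu_1,\mu_{\mathcal G}\in J_\phi$ and $\mu_1\ge\mu_0$.

**Step 4: We bound the motion within a cluster.** Put $y=\psi^1(q,G)$. By (EC.9), (EC.11) and (EC.13), there is $\mu\in J_\phi$, with $\mu\ge\mu_1$, such that

$$
\dot y\ge\lambda\big(\tfrac14|v|^2-\mu^2-C|e|^2\big).
$$

Fix this $\mu$ and let $\psi^2=T_\mu\psi^1$. Write $\psi^2=\chi(q,\psi^1)$. The function $\chi$ is bounded, definable and $C^1$, with $0<\partial_y\chi\le1$. Lemma EC.2(b), applied with $x=y$ and $w=(\chi,y)$, bounds $\partial_q\chi$ by a gauge $\mathcal G_2$. Moreover,

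$$
\frac1{|v|+\mu}\le\lambda\,\partial_y\chi=\min\Big\{\lambda,\frac1\mu\Big\}\le\frac1\mu .
$$

For $V=\psi^2(q,G)$, it follows that

$$
\dot V\ge\frac{|v|^2}{4(|v|+\mu)}-\mu-\frac{C|e|^2}{\mu_0}-\mathcal G_2(\dot q)
\ge\frac{|v|}{5}-\mu_2-\frac{C|e|^2}{\mu_0}
$$

for some $\mu_2\in J_\phi$ with $\mu_2\ge\mu$. Here we used (EC.13) and $|e|\le\mu_0+|e|^2/\mu_0$.

Choose a bounded germ $f$ with $\delta_\phi f\ge3\mu_2$. By (EC.8) and (EC.13),

$$
\frac{d}{dt}(V+f)\ge\frac{|v|}{6}+\mu_2-\frac{C|e|^2}{\mu_0}\ge c\,\mathcal E_\phi-\frac{C|e|^2}{\mu_0}. \tag{EC.14}
$$

Put $\epsilon'=c\epsilon/3$. Shrink $U$ so that the oscillation of $f$ and the integral of the last error term are each at most $\epsilon'$. For each multiple of $\epsilon'$ in the range of $\psi^2(q,\cdot)$, add its preimage to $\mathcal S$. There are finitely many, and we may assume that the position of each multiple relative to that range is constant on $U$.

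An increase of $V$ by more than $\epsilon'$ then forces (a). Otherwise, integrating (EC.14) gives (b). Doing this for the finitely many clusters completes the proof. ∎

### EC.2.4. Asymptotic Analysis of the Perturbed Flow

*Proof of Theorem 2.* Call a definable set $A$ *recurrent* if $u(t)\in A_t$ at arbitrarily large times. Its slices are nonempty for all large $t$.

Suppose the theorem fails. Fix an ultrafilter $\mathfrak u$ on the time axis, containing all tails, along which the distance from $u$ to some recurrent set is bounded away from zero.

**Step 1: We choose a graph of least dimension.** This step follows Ding (2026, Proposition 3.1). Call a nonnegative function of time *short* if it is at most $C\operatorname{dist}(u,A_t)$ along $\mathfrak u$, for some recurrent $A$ and some $C$. Constants are short, and so are sums of short functions. Along $\mathfrak u$, a short function is negligible compared with any function that is not short.

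We use the following principle.

> (P) If a definable set $O$ contains $(t,y(t))$ along $\mathfrak u$ whenever $|y-u|$ is short, then it contains $(t,u(t))$ for all large $t$.

Indeed, otherwise its complement $A$ is recurrent. Choosing $y(t)\in A_t$ with $|y-u|\le\operatorname{dist}(u,A_t)+1$ gives a contradiction.

Choose a definable set $X$ such that $\operatorname{dist}(u,X_t)$ is short and the eventual dimension $m$ of $X_t$ is minimal. Up to a set with smaller slice dimension, $X$ is a finite union of $C^3$ graphs

$$
\{(t,P(t,b)):(t,b)\in\mathcal D\},\qquad \pi P(t,b)=b,\qquad |\partial_bP|\le C,
$$

where $\mathcal D$ is open and $\pi$ is a coordinate projection. To obtain them, partition according to a largest coordinate minor of the tangent plane of $X_t$, and take the definable inverse branches of that projection. By minimality, one graph contains points $P(t,b_0(t))$ at short distance from $u$.

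Let $Z\subset\mathbb R^{1+m}$ be definable with empty interior. We claim that $\operatorname{dist}(b_0,Z_t)$ is not short. Enlarge $Z$ so that it is closed and contains $\partial\mathcal D$. Lift a shortest segment from $b_0$ to $Z_t$ to the graph. The lift has length at most $C\operatorname{dist}(b_0,Z_t)$. It ends either in $P(t,Z_t\cap\mathcal D_t)$ or in the frontier of $P(t,\mathcal D_t)$. Both sets have dimension below $m$ for large $t$, so minimality proves the claim.

The definable sets containing $(t,b_0)$ along $\mathfrak u$ therefore form a type $\mathfrak q$. For $U\in\mathfrak q$, put $d_U(t,b)=\operatorname{dist}(b,\mathbb R^m\setminus U_t)$, which may be infinite. By the claim, $d_U(t,b_0)$ is not short.

If $|y-u|$ is short, then so are $|\pi y-b_0|$ and $1+|y-P(t,\pi y)|$. Along $\mathfrak u$, the latter is consequently $o(d_U(t,\pi y))$. Put $\bar b=\pi u$ and $\bar\rho=|u-P(t,\bar b)|$. Then $1+\bar\rho$ is short, and (P) gives

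$$
(t,\bar b)\in U\ \text{eventually},\qquad 1+\bar\rho=o(d_U(t,\bar b))\quad\text{for every }U\in\mathfrak q. \tag{EC.15}
$$

These statements hold as $t\to\infty$, not only along $\mathfrak u$.

**Step 2: We construct ball charts.** Call a positive function $\ell(t)$ *small* if $\ell=o(d_U(t,\bar b))$ for every $U\in\mathfrak q$. For small $\ell$ and each germ $g$, Lemma EC.1 gives

$$
\ell\,|\partial_bg(t,\hat b)|\le o(1)\,|g(t,\hat b)|\quad\text{uniformly for }|\hat b-\bar b|\le\ell . \tag{EC.16}
$$

These points eventually belong to every member of $\mathfrak q$. Nonzero germs vary by a factor $1+o(1)$ on such balls.

Take $\ell=2(1+\bar\rho)$. On this ball, the Hessian of $\frac12|u-P(t,\cdot)|^2$ is $\partial_bP^\top\partial_bP+o(1)\succeq I/2$. Since $|u-P(t,\hat b)|\ge|\bar b-\hat b|$, there is a unique minimizer $b(t)$, and it is interior. By the implicit function theorem, $b$ is locally Lipschitz for large $t$.

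Put $\rho=|u-P(t,b)|\le\bar\rho$. Then $1+\rho$ is both small and short. From now on, germs at $\mathfrak q$ are evaluated at $(t,b(t))$ unless indicated otherwise. In particular, they have limits as $t\to\infty$.

Let $h\ge1$ be a germ with $\limsup(1+\rho)/h>0$. Each $h/d_U$ tends to zero on a subsequence, so its limit is zero. Thus $h$ is small. By Lemma EC.1, $(P,h)$ defines a chart at $\mathfrak q$ for any bound on $|W|$. We call it the *ball chart* of $h$.

Fix $R$. At late times when $\rho\le Rh$, minimize

$$
\Psi(\hat b)=\frac{|u-P(t,\hat b)|^2+h(t,\hat b)^2}{2h(t,\hat b)}\quad\text{over }|\hat b-b|\le h .
$$

By (EC.16), $\partial_bh$, $h\,\partial_b^2h$ and $h\,\partial_b^2P$ are $o(1)$ on this ball. Hence

$$
h\nabla^2\Psi=\partial_bP^\top\partial_bP+o(1),\qquad \nabla\Psi(b)=\tfrac12(1-\rho^2/h^2)\nabla_bh=o(1).
$$

There is therefore a unique minimizer $b^h=b+o(h)$. It is locally Lipschitz in time, and it equals $b$ whenever $\rho=h$.

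Since $\nabla\Psi=-S^\top\nu$, every late compact interval on which $\rho\le Rh$ is a passage in the ball chart with bound $R+1$. Along it,

$$
|W|=\rho/h+o(1). \tag{EC.17}
$$

Such passages lie in any prescribed member of $\mathfrak q$ once they start late enough.

**Step 3: We distinguish two cases.**

*Case 1: some germ $h\ge1$ satisfies $0<\limsup(1+\rho)/h<\infty$.* The whole tail of $u$ then lies in the ball chart of $h$.

*Case 2: there is no such germ.* Each germ $h\ge1$ is then either *lower*, meaning $\limsup\rho/h=\infty$, or *upper*, meaning $(1+\rho)/h\to0$. The germ $1$ is lower, and every lower germ is negligible compared with every upper germ. By cell decomposition, the sets

$$
\{(t,b,r):(t,b)\in U,\ h_-<r<h_+\},
$$

with $U\in\mathfrak q$, $h_-$ lower, and $h_+$ upper or infinite, generate a type $\mathfrak p$.

Along $\mathfrak p$, we have $h_-=o(r)$, $r=o(h_+)$, and $r=o(d_U)$ for every $U\in\mathfrak q$. By Lemma EC.1, finite $h_\pm$ vary by a factor $1+o(1)$ when $b$ moves a distance $r/2$. Thus, along $\mathfrak p$, the slice of any given member contains the ball of radius $r/2$ about $(b,r)$.

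Lemma EC.1 now gives (EC.4) for $\zeta(t,b,r)=(P(t,b),r)$. This defines the *sphere chart*, with bound $1$. Its constraint says that $W$ is a unit normal to the graph. Hence $(t,b(t),\rho(t))$ gives a passage whenever it stays in the chart's domain.

**Step 4: In Case 2, we show that $\rho/h\to\infty$ for every lower germ $h$.** Apply Proposition EC.1 to the sphere chart with $\epsilon=1$, obtaining $U_*$, $\Phi_*$ and $\mathcal S_*$.

Suppose the claim fails. Enlarge the offending germ to a lower germ $h$ such that $\rho\le h/2$ at arbitrarily large times and

$$
U_*\supset\{(t,b,r):(t,b)\in U,\ h/2\le r<h_+\}
$$

for some $U$ and $h_+$ as above.

For $\phi\in\Phi_*$, the function $\delta_\phi\log(r/h)$ is definable. As a function of $r$, it changes sign only at finitely many germs $r_j(t,b)$. Choose $R_0>1$ above all finite limits of the ratios $r_j/h$, and put $R=\exp(3)R_0$. Each of these functions then has constant sign on the strip $R_0\le r/h\le R$, over some member of $\mathfrak q$.

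The ratio $\rho/h$ reaches both $1/2$ and $R$ at arbitrarily large times. Consider its alternating first hits of these two values. Before each hit, take the last time at which the ratio equals $1$. This gives times $t_j\to\infty$ with $\rho(t_j)=h(t_j)$. The intervals $[t_j,t_{j+1}]$ alternate between two kinds.

- *Outer intervals*, on which $\rho/h\ge1/2$ and the ratio reaches $R$. Late outer intervals are passages in $U_*$. By (EC.16), $\rho|\partial_bh|/h\to0$, so
$$
\Big|\frac{d}{dt}\log\frac\rho h-\delta_\phi\log\frac rh\Big|\le2\,\mathcal E_\phi .
$$
The passage crosses the strip in both directions. On one crossing, $\delta_\phi\log(r/h)$ is zero or opposes the net movement. Hence $2\int\mathcal E_\phi\ge3$ for every $\phi\in\Phi_*$, and alternative (a) holds.

- *Inner intervals*, on which $\rho/h\le R$ and the ratio reaches $1/2$. Apply Proposition EC.1 to the ball chart of $h$ with $\epsilon=1/4$, obtaining levels $\mathcal S^h$. By (EC.17), late inner intervals have $\int|\dot W|>1/4$. Again alternative (a) holds.

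At each $t_j$, we have $b^h=b$ and $|W|=1$. The two charts therefore assign the same value,

$$
G(t_j)=F(t_j,u)-h\langle\partial_tP,W\rangle .
$$

Restrict the levels in $\mathcal S_*$ to $r=h$ and combine them with $\mathcal S^h$. This gives finitely many germs at $\mathfrak q$, whose order is eventually constant.

On every late interval $[t_j,t_{j+1}]$, the value starts below one of these levels and ends above it. The number of levels below $G(t_j)$ thus increases strictly with $j$, which is impossible. This proves the claim. In particular, $(t,b,\rho)$ eventually belongs to every member of $\mathfrak p$.

**Step 5: We reach a contradiction.** In either case, there is now a chart in which

$$
u(t)=P(q(t))+h(q(t))\,W(t)
$$

on a tail, with $q(t)$ eventually in every member of the chart's type.

The path $W$ has finite length. Otherwise, cut the tail into consecutive passages with $\int|\dot W|>1$ and apply Proposition EC.1 with $\epsilon=1$. The number of levels below $G$ would again increase at every late endpoint. Thus $W(t)\to W_\infty$.

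Also, $h(q(t))=O(1+\rho)$. In Case 2, $h=\rho$. In Case 1, (EC.17) shows that $(1+\rho)/h$ converges, and its limit is positive by assumption. Hence $h(q(t))$ is short. There are therefore a recurrent set $A$ and $c>0$ with $\operatorname{dist}(u,A_t)\ge2ch$ along $\mathfrak u$.

Since $u=P+hW_\infty+o(h)$, the inequality

$$
\operatorname{dist}\big(P(q)+h(q)W_\infty,\,A_t\big)\ge c\,h(q)
$$

holds at arbitrarily large times. It is a definable condition on $q$, so it belongs to the type and holds at all large times. Then $u(t)\notin A_t$ for all large $t$, contradicting the recurrence of $A$. ∎
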